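# The Price of Privacy Beyond Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract—** An autonomous agent that acts for a person reveals that person's rewards to anyone who watches it. Cumulative prospect theory (CPT) and differential privacy have been combined to model agents that weigh risk as humans do and also conceal their rewards. The resulting privacy-utility tradeoff has so far been studied only in experiments. We determine it up to logarithmic factors. Suppose that an observed episode must be $\epsilon$-differentially private for rewards at distance $\Delta$, and let $\lambda=\Delta/\epsilon$. For Lipschitz utilities, an agent that maximizes expected utility loses $\Theta(\lambda)$. An agent that distorts probabilities by any smooth nonlinear weighting loses $\widetilde\Theta(\lambda^{4/5})$. For utilities of order $x^\beta$, the two exponents are $\beta$ and $4\beta/(4+\beta)$. The upper bounds hold with pure differential privacy and are independent of the number of states. The lower bounds hold for all algorithms, already with two actions and horizon two.

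## I. Introduction

Vehicles and robots that use reinforcement learning (RL) often act on behalf of people and in view of others. The people they serve do not usually maximize an expectation. They measure outcomes against a reference point and distort probabilities, as described by cumulative prospect theory (CPT) [1]. They may also wish to conceal their goals, which an observer can infer from the agent's behavior [2].

Rajabi, Ramasubramanian, Al Maruf and Poovendran [3] brought these concerns together. They added noise to a CPT-based Q-learning algorithm, so that each iteration is differentially private for reward functions that are close in the supremum norm. Their experiments showed that performance falls as privacy increases. They left a rigorous characterization of this tradeoff as an open problem. In particular, it was unknown whether moving beyond expectation makes privacy more expensive at all.

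We show that it does, and we find the rate. Our agent maximizes the CPT-value of its return, and an observer sees all states and actions of its episode. An expected-utility agent can decide what to do after each history separately. Probability weighting removes this freedom, because the weight of an outcome depends on what the agent would do in every other situation. Small changes in many rewards can then combine to reverse a single decision.

The rate has a short explanation. Approximating a curved weighting function within $\tau$ takes $d\approx\tau^{-1/2}$ linear pieces. Each piece contributes one quantile of the return, and each quantile couples the agent's decisions. We show that hiding $d$ such couplings costs $\lambda\sqrt d$. Setting $\tau=\lambda\sqrt d$ gives $\tau=\lambda^{4/5}$. Our contributions are these:

- We give an algorithm that makes an entire episode $\epsilon$-differentially private and loses $O(\lambda^{4\beta/(4+\beta)}\ln(1/\lambda))$ in CPT-value. The loss is measured against the global optimum of this nonconcave objective.
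- We prove a lower bound with the same exponent for *every* curved weighting function, including the standard ones in [1], [4].
- We deduce that, among smooth weightings, only the identity attains the faster rate $\lambda^\beta$.

Section II reviews earlier work, and Section III gives background. Section IV states the tradeoff and reformulates the CPT objective. Section V presents and analyzes the algorithm. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

This section places our results within prospect-theoretic and privacy-preserving RL.

The CPT-value of the return was introduced as an RL objective in [5], and policy gradient methods for it were developed in [6]. A different formulation applies CPT recursively at each step [3], [7]. We compare the two in Remark 2. Our reformulation in Section IV uses the variational formula for conditional value at risk [8], whose extension to spectral risk measures was applied to MDPs in [9].

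Reward privacy in the supremum norm was studied by Wang and Hegde [10], on whose functional noise [3] builds. Benvenuti et al. [11] perturb rewards to protect them from an observer of trajectories, with neighbors that differ in one entry. Inverse RL attacks on private policies are evaluated in [12]. Regret bounds that protect individual users' episodes appear in [13], [14]. Except for [3], these works concern expected rewards. We know of no earlier bound on the CPT-value that must be lost to privacy.

Protecting only the observed part of a solution is related to marginal privacy [15] and private prediction [16]. Our algorithm uses the exponential mechanism [17] in the form of a maximum causal entropy policy [18]. Coordinating decisions through private dual variables is an idea from [19]. Gibbs sampling has sharp privacy guarantees under strong convexity [20]; we use joint convexity in the data and the dual variable instead. We also need to select among $K$ scores with error of order $\sqrt{\ln K}$. The Gaussian mechanism does this for linear scores, and Euclidean random partitions have the same order [21]. Our scores are nonlinear, so we include a full proof. Hadamard matrices were used for privacy lower bounds in [22]. Our lower bound makes probability weighting carry out a fast Hadamard transform.

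## III. Preliminaries

This section fixes notation and states the published results that we use.

### A. MDPs and Policies

An MDP $\mathcal M=(S,A,\rho_0,\mathbb P,H)$ has finite state and action sets, an initial distribution, a transition kernel and a horizon. The MDP is public. The reward function $r:S\times A\to[-1,1]$ is private. A trajectory $y=(s_1,a_1,\dots,s_H,a_H)$ has return $R_r(y)=\sum_t r(s_t,a_t)$.

A policy $\pi$ assigns a distribution on $A$ to each history $h_t=(s_1,a_1,\dots,s_t)$. Write $\pi[y]=\prod_t\pi(a_t|h_t)$. The probability of $y$ is $\pi[y]$ times a factor that depends only on $\mathcal M$ and $y$. By Kuhn's theorem [23], any average of functions $\pi[\cdot]$ again comes from a policy, which we call the *mixture*.

### B. Cumulative Prospect Theory

Let $w^\pm:[0,1]\to[0,1]$ be continuous and nondecreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$. The utilities $u^\pm:[0,\infty)\to[0,\infty)$ act on the sizes of gains and losses. Write $x_+=\max(x,0)$.

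**Definition 1.** The CPT-value of a bounded random variable $Y$ is
$$\rho_{cpt}(Y)=\int_0^\infty w^+\big(\Pr[u^+(Y_+)>z]\big)\,dz-\int_0^\infty w^-\big(\Pr[u^-((-Y)_+)>z]\big)\,dz .$$

Each integral changes by at most $c$ when the utility inside it changes pointwise by at most $c$.

**Assumption 1.** The functions $u^\pm$ are concave and strictly increasing. For some $\beta\in(0,1]$ and $c_u,C_u>0$, they satisfy $c_ux^\beta\le u^\pm(x)\le C_ux^\beta$ on $[0,H]$.

**Assumption 2.** The functions $w^\pm$ are Lipschitz, and their derivatives have bounded variation.

Every Lipschitz weighting with an inverted S-shape satisfies Assumption 2. We call $w$ *curved* if it is $C^3$ near some $p_0\in(0,1)$ with $w''(p_0)\ne0$. A weighting that is $C^3$ on $(0,1)$ is either curved or the identity.

### C. Log-Concave Measures and Smoothing

We write $|\cdot|$ for the Euclidean norm.

**Proposition 1.** The following statements are known.

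1. (Prékopa [24]) If $\Omega(t,z)$ is jointly convex and $Z$ is a box, then $t\mapsto\int_Ze^{-\Omega(t,z)}dz$ is log-concave.
2. (Brascamp–Lieb [25]) If $Y$ has density $e^{-\Omega}$ on $\mathbb R^n$ with $\nabla^2\Omega\succeq \mathrm{Id}$, then $\mathrm{Cov}(Y)\preceq \mathrm{Id}$.
3. (Lasry–Lions [26]) Let $G:\mathbb R^n\to\mathbb R$ be bounded and $1$-Lipschitz, and let $t>0$. Some $1$-Lipschitz function with $(1/t)$-Lipschitz gradient is uniformly within $t$ of $G$.

The hypothesis of statement 2 is preserved by exponential tilts. Hence $\mathbb E e^{\langle v,Y-\mathbb EY\rangle}\le e^{|v|^2/2}$. Together with $|s|^p\le(\sqrt p/e)^pe^{\sqrt p|s|}$, this gives
$$\|\langle v,Y-\mathbb EY\rangle\|_{L^p}\le\sqrt p\,|v|\qquad(p\ge2).\tag{1}$$

### D. Differential Privacy

A *mechanism* $\mathbb M$ maps $r$ to a random policy. Let $P_r$ be the law of the trajectory obtained by drawing $\mathbb M(r)$ and following it for one episode.

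**Definition 2.** $\mathbb M$ has *$(\epsilon,\delta)$-private behavior* if $P_r(O)\le e^\epsilon P_{r'}(O)+\delta$ for all sets $O$ of trajectories, whenever $\|r-r'\|_\infty\le\Delta$.

Any algorithm whose output policy or Q-function is differentially private has private behavior, by post-processing [27]. Our lower bounds therefore apply to all such algorithms.

## IV. CPT-Based Reinforcement Learning Under Observation

This section states the tradeoff and writes the CPT objective as a max-min problem.

Let $J_r(\pi)$ be the CPT-value of $R_r$ under $\pi$.

**Definition 3.** The *price of privacy* is
$$\mathcal R=\sup_{\mathcal M}\ \inf_{\mathbb M}\ \sup_r\ \Big\{\max_\pi J_r(\pi)-\mathbb E\,J_r(\mathbb M(r))\Big\}.$$
Here $\mathcal M$ ranges over MDPs with given $H$ and $|A|$ and any number of states. The mechanism $\mathbb M$ ranges over those with $(\epsilon,\delta)$-private behavior. The quantity in braces is the *regret*.

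Randomization inside a policy is part of the prospect and is weighted. The mechanism's own draw is averaged, as usual for a learning algorithm. Weighting both amounts to allowing only deterministic mechanisms, which the lower bounds also cover.

**Theorem 1.** Fix $H\ge2$, $|A|\ge2$ and preferences satisfying Assumptions 1 and 2. Put $\eta=4\beta/(4+\beta)$. There are $c,C,\lambda_0>0$ such that the following hold whenever $0<\epsilon\le1$, $\lambda=\Delta/\epsilon\le\lambda_0$ and $0\le\delta\le\epsilon\sqrt\lambda$.

1. If $w^+$ and $w^-$ are the identity, then $c\lambda^\beta\le\mathcal R\le C\lambda^\beta$.
2. If $w^+$ or $w^-$ is curved, then
$$\frac{c\,\lambda^{\eta}}{\ln^{21}(1/\lambda)}\ \le\ \mathcal R\ \le\ C\,\lambda^{\eta}\ln(1/\lambda).$$

The lower bounds do not need Assumption 2.

**Remark 1.** For the customary value $\beta=0.88$, the exponent falls to $\eta\approx0.72$. For linear utilities and rewards in $[-\bar r,\bar r]$, rescaling gives a price of order $\bar r^{1/5}\lambda^{4/5}$, up to logarithms. This grows without bound with the stakes, whereas the price for expected return stays of order $\lambda$.

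**Remark 2.** The recursion in [3] applies $\rho_{cpt}$ at each step to the reward plus the continuation value. That objective does not show the effect above. If $\beta=1$, then $\rho_{cpt}$ is Lipschitz in the supremum norm. For fixed $H$, the optimal recursive Q-values therefore change by $O(\Delta)$ between neighbors. A softmax over them at a temperature of order $\lambda$ has $(\epsilon,0)$-private behavior, and by backward induction it loses $O(\lambda)$. The slower rate arises from valuing the return as a whole.

From now on, constants may depend on $H$, $|A|$ and the preferences. Fix $\tau\in(0,1/2]$ and put
$$\Lambda=C_u\tau^{1-1/\beta},\qquad U=\max\{1,u^+(H),u^-(H)\},\qquad d=4\lceil\tau^{-1/2}\rceil .$$
The function $\tilde u^\pm(x)=\min\{u^\pm(x),\Lambda x\}$ is concave and $\Lambda$-Lipschitz. It equals $u^\pm$ on $[\tau^{1/\beta},H]$, so it is within $C_u\tau$ of $u^\pm$ on $[0,H]$. Define
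$$X_r^\pm(y)=\tilde u^\pm\big((\pm R_r(y))_+\big),\qquad \psi(x)=\tau\ln(1+e^{x/\tau}).$$

**Proposition 2.** There are constants $W\ge1$ and $C_0$, independent of $\tau$, with the following property. One can choose disjoint nonempty index sets $I,I'$ with $|I|+|I'|\le d$, coefficients $c_i>0$ with $\sum c_i\le W$, levels $q_i\in(0,1]$ and functions $X^i_r\in\{X_r^+,X_r^-\}$. These choices do not depend on $r$. Let $Z=[0,U]^I$, $\mathcal X=(\tau\mathbb Z\cap[0,U])^{I'}$ and
$$g_{r,x,z}=\sum_{i\in I}c_i\big[q_iz_i+\psi(X_r^i-z_i)\big]-\sum_{i\in I'}c_i\big[q_ix_i+(X_r^i-x_i)_+\big].\tag{2}$$
Then, for all $r$ and $\pi$,
$$\Big|J_r(\pi)-\max_{x\in\mathcal X}\min_{z\in Z}\mathbb E_\pi\, g_{r,x,z}\Big|\le C_0\tau.\tag{3}$$

*Proof.* Let $w$ be either weighting, let $V_w$ be the variation of $w'$, and let $k=d/4$. Cut $[0,1]$ into at most $2k$ intervals of length at most $1/k$, inside each of which $w'$ oscillates by at most $V_w/k$. The linear interpolant $\tilde w$ is within $V_w/k^2\le V_w\tau$ of $w$.

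We can write $\tilde w(q)=\sum_i\gamma_i\min(q,q_i)$. Here $q_i$ runs over the right endpoints and $\gamma_i$ is the drop in slope at $q_i$, with slope zero after $1$. The slopes are averages of $w'$, so $\sum|\gamma_i|\le V_w+\|w'\|_\infty$. Replacing $(u^\pm,w^\pm)$ by $(\tilde u^\pm,\tilde w^\pm)$ changes $J_r(\pi)$ by $O(\tau)$.

For a random variable $X$ with values in $[0,U]$,
$$\int_0^\infty\min(\Pr[X>s],q)\,ds=\min_{z\in[0,U]}\big\{qz+\mathbb E(X-z)_+\big\}.$$
Indeed, the expression in braces integrates $q$ up to $z$ and $\Pr[X>s]$ afterwards, and equality holds at a quantile. Thus the approximate objective is a signed sum of at most $d$ such minima. Put the positive terms in $I$ and the negative terms in $I'$. Both sets are nonempty because $\tilde w^\pm(1)=1$.

Each expression in braces is $1$-Lipschitz in $z$, so restricting the variables indexed by $I'$ to the grid costs at most $W\tau$. Finally, $0\le\psi(x)-x_+\le\tau$. ∎

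It follows directly from (2) that
$$|g_{r,x,z}(y)-g_{r',x,z}(y)|\le W\Lambda\,|R_r(y)-R_{r'}(y)|.\tag{4}$$

## V. Privacy-Preserving CPT-Based Behavior

This section describes the algorithm, proves that its behavior is private, and bounds its regret.

### A. Algorithm

The algorithm chooses $x$, then $z$, and then the actions. Each choice is randomized.

*1) Choosing actions.* For $g:(S\times A)^H\to\mathbb R$, define by backward induction
$$Q(h_H,a)=g(h_H,a),\qquad Q(h_t,a)=\sum_{s}\mathbb P(s|s_t,a)V(h_t,a,s)\quad(t<H),$$
$$V(h)=\tau\ln\sum_ae^{Q(h,a)/\tau},\qquad \pi_g(a|h)=e^{(Q(h,a)-V(h))/\tau}.$$
Put $\Phi(g)=\sum_s\rho_0(s)V(s)$.

*2) Choosing $z$.* Let $\nu_{r,x}$ be the law on $Z$ with density proportional to $\exp\big(-\frac d\tau\Phi(g_{r,x,z})\big)$.

*3) Choosing $x$.* Give each of the $K=|\mathcal X|\le(1+U/\tau)^d$ grid points the score
$$G_x(r)=\max_\pi\min_{z\in Z}\mathbb E_\pi\, g_{r,x,z}.$$
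Let $m(s,a)$ be the largest expected number of visits to $(s,a)$ under any policy. Put $\kappa=\sum m(s,a)$ and $\|r\|_m^2=\sum m(s,a)r(s,a)^2$. The number $\kappa$ is a form of the coverability coefficient [28]. Comparison with the uniform policy gives $\kappa\le H|A|^H$. By (4) and the Cauchy–Schwarz inequality,
$$|G_x(r)-G_x(r')|\le W\Lambda\sqrt H\,\|r-r'\|_m,\qquad\|r-r'\|_m\le\sqrt\kappa\,\|r-r'\|_\infty.\tag{5}$$
Discard the coordinates with $m(s,a)=0$, and extend $G_x$ to all reward vectors by clipping entries to $[-1,1]$. The scores are then bounded Lipschitz functions on a Euclidean space. Let $\Pi_r$ be the law on $\mathcal X$ that Lemma 3 below provides for them, with $p=\ln(|A|^H/\tau)\ge2$.

> **Algorithm 1** Private-CPT-Behavior
>
> **Require:** reward $r$, accuracy $\tau$
>
> 1. Draw $x\sim\Pi_r$.
> 2. Let $\bar\pi$ be the mixture of the policies $\pi_{g_{r,x,z}}$ over $z\sim\nu_{r,x}$.
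> 3. **return** the mixture of $\bar\pi$ and the uniform policy, with weights $1-\tau$ and $\tau$.

### B. Privacy Analysis

We prove one lemma for each of the three choices. Lemmas 2 and 3 control expectations of functions that are bounded below. Line 3 of Algorithm 1 supplies this lower bound, which is how we obtain $\delta=0$.

**Lemma 1.** The function $\Phi$ is smooth, convex and nondecreasing. Moreover:

1. In any direction $\varphi$, we have $\partial_\varphi\Phi(g)=\mathbb E_{\pi_g}\varphi$ and $\partial^2_\varphi\Phi(g)\le\|\varphi\|_\infty^2/\tau$.
2. $\mathbb E_{\pi_g}g\ge\max_\pi\mathbb E_\pi g-\tau H\ln|A|$.
3. $|\ln\pi_g[y]-\ln\pi_{g'}[y]|\le2H\|g-g'\|_\infty/\tau$ for all $y$.

*Proof.* Each step of the recursion is smooth, convex, nondecreasing and $1$-Lipschitz in the supremum norm. This gives the opening claims and statement 3.

Differentiating in direction $\varphi$ gives
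$$\dot V(h)=\sum_a\pi_g(a|h)\dot Q(h,a),\qquad \ddot V(h)=\sum_a\pi_g(a|h)\ddot Q(h,a)+\tfrac1\tau\mathrm{Var}_{a\sim\pi_g(\cdot|h)}\dot Q(h,a).$$
Thus $\dot V$ and $\dot Q$ are the conditional expectations of $\varphi$ under $\pi_g$. Also $\tau\ddot\Phi=\sum_t\mathbb E(\dot Q(h_t,a_t)-\dot V(h_t))^2$. By orthogonality of martingale increments, this is at most $\mathrm{Var}\,\varphi$. Statement 1 follows.

For statement 2, the inequality $V(h)\ge\max_aQ(h,a)$ gives $\Phi(g)\ge\max_\pi\mathbb E_\pi g$. Now apply $\sum_a\pi_g(a|h)Q(h,a)\ge V(h)-\tau\ln|A|$ at each step. ∎

**Lemma 2.** Let $\Omega:\mathbb R\times Z\to\mathbb R$ be smooth and jointly convex, with $\partial_t^2\Omega\le b^2$ for some $b>0$. Let $\nu_t$ be the density proportional to $e^{-\Omega(t,\cdot)}$. Then, for every measurable $f:Z\to[e^{-p},1]$,
$$\ln\mathbb E_{\nu_0}f-\ln\mathbb E_{\nu_1}f\le b\sqrt{2p}.$$

*Proof.* Fix $k>0$, and note that $0=\frac1{k+1}(-k)+\frac k{k+1}\cdot1$. Since $\Omega-b^2t^2/2$ is concave in $t$,
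$$(k+1)\Omega(0,z)-k\Omega(1,z)\ge\Omega(-k,z)-b^2k(k+1)/2 .$$
Let $N(t)=\int_Ze^{-\Omega(t,z)}dz$. By Proposition 1.1, $N(0)^{k+1}\ge N(-k)N(1)^k$. The two inequalities give
$$\int_Z\nu_0^{k+1}\nu_1^{-k}\le e^{b^2k(k+1)/2}.$$
By Hölder's inequality and $e^{-p}\le f\le1$,
$$\mathbb E_{\nu_0}f\le e^{b^2k/2}(\mathbb E_{\nu_1}f)^{k/(k+1)}\le e^{b^2k/2+p/k}\,\mathbb E_{\nu_1}f .$$
Take $k=\sqrt{2p}/b$. ∎

**Lemma 3.** Let $G_1,\dots,G_K:\mathbb R^n\to\mathbb R$ be bounded and $L$-Lipschitz, with $K\ge2$. Let $p\ge2$ and $\tau>0$. There are laws $\Pi_v$ on $\{1,\dots,K\}$, for $v\in\mathbb R^n$, such that:

1. $\mathbb E_{j\sim\Pi_v}G_j(v)\ge\max_jG_j(v)-\tau$.
2. For every $f$ with values in $[e^{-p},1]$, the map $v\mapsto\ln\mathbb E_{\Pi_v}f$ is Lipschitz with constant $60\,p^{3/4}L\sqrt{\ln K}/\tau$.

*Proof.* We add Gaussian noise to $v$ and linearize each score. The point of linearization will be the mean of the noisy input, given that this score is selected.

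Put $t=p^{1/4}\sqrt{\ln K}$ and $b=t/(4\sqrt p)$. After rescaling arguments and values, we may assume $L=1$ and $\tau=10t$. The constant in statement 2 is then $6\sqrt p$. Proposition 1.3, followed by mollification at radius $t$, gives smooth functions $F_j$ with
$$|F_j-G_j|\le2t,\qquad|\nabla F_j|\le1,\qquad\|\nabla^2F_j\|_{op}\le1/t.$$

*Construction.* Given points $a=(a_1,\dots,a_K)$ in $\mathbb R^n$, let
$$\ell_j(Y)=F_j(a_j)+\langle\nabla F_j(a_j),Y-a_j\rangle .$$
Draw $Y\sim\mathcal N(v,\mathrm{Id})$. Then draw $j$ with probability $\sigma_j(Y)=e^{b\ell_j(Y)}/\sum_ke^{b\ell_k(Y)}$. Put $M_j(v,a)=\mathbb E[Y\mid j]$, which is smooth in $(v,a)$.

Gaussian integration by parts gives $M_j-v=\mathbb E[\nabla\ln\sigma_j(Y)\mid j]$, so $|M_j-v|\le2b$. By Brouwer's theorem, for each $v$ there is a solution of
$$a=M(v,a).\tag{6}$$

*Stability of solutions.* Fix a solution $(v,a)$ and any direction $(\dot v,\dot a)$. Use the norm $\|\dot a\|=(\mathbb E|\dot a_j|^p)^{1/p}$, where $j$ has its law at $(v,a)$. The derivative of the joint log-density of $(Y,j)$ in this direction is
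$$\zeta=\langle\dot v,Y-v\rangle+\xi-\mathbb E[\xi\mid Y],\qquad\text{where }\ \xi=b\,\langle\nabla^2F_j(a_j)\dot a_j,\,Y-a_j\rangle .$$
The function $\ln\sigma_j$ is concave. Hence the law of $Y$ given $j$ satisfies the hypothesis of Proposition 1.2, and by (6) its mean is $a_j$. Inequality (1) now gives $\|\xi\|_{L^p}\le\sqrt p\,(b/t)\|\dot a\|=\|\dot a\|/4$.

The derivative of $M_j$ is $\dot M_j=\mathrm{Cov}(Y,\zeta\mid j)$. Since $\mathrm{Cov}(Y\mid j)\preceq\mathrm{Id}$, we have $|\dot M_j|^2\le\mathbb E[\zeta^2\mid j]$. Therefore
$$\|\dot M\|\le\|\zeta\|_{L^p}\le\sqrt p\,|\dot v|+\tfrac12\|\dot a\|.\tag{7}$$

Taking $\dot v=0$ shows that $\mathrm{Id}-\partial_aM$ is invertible at every solution. By the implicit function theorem, the projection $(v,a)\mapsto v$ from the solution set is a local diffeomorphism. It is onto. It is also proper, because the solution set is closed and $|a_j-v|\le2b$. It is therefore a covering map. Since $\mathbb R^n$ is simply connected, it has a smooth section $a(v)$. Let $\Pi_v$ be the law of $j$ at $(v,a(v))$.

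*Statement 2.* Along the section we have $\dot a=\dot M$, so (7) gives $\|\zeta\|_{L^p}\le2\sqrt p\,|\dot v|$. By Hölder's inequality, the derivative of $\mathbb Ef(j)$ satisfies
$$|\mathbb E[f\zeta]|\le(\mathbb Ef)^{1-1/p}\,2\sqrt p\,|\dot v|\le 2e\sqrt p\,|\dot v|\,\mathbb Ef .$$

*Statement 1.* By (6), $\mathbb EF_j(a_j)=\mathbb E\ell_j(Y)$. A softmax loses at most $(\ln K)/b=4t$, so
$$\mathbb EF_j(a_j)\ge\mathbb E\max_k\ell_k(Y)-4t\ge\max_k\ell_k(v)-4t .$$
Since $|a_k-v|\le2b$, we have $F_k(v)\ge F_k(a_k)-2b$ and $\ell_k(v)\ge F_k(v)-4b$. Passing back from $F$ to $G$ costs $4t$. The total loss is at most $8t+6b\le10t$. ∎

These lemmas give a guarantee for the whole episode.

**Theorem 2.** Algorithm 1 has $(\epsilon_\tau,0)$-private behavior, where
$$\epsilon_\tau=\frac{W\Lambda\Delta}{\tau}\Big(2H^2+2H\sqrt{dp}+60\,p^{3/4}\sqrt{H\kappa\ln K}\Big).$$

*Proof.* Fix a trajectory $y$ and neighbors $r,r'$. Let
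$$f(r,x,z)=\tau|A|^{-H}+(1-\tau)\,\pi_{g_{r,x,z}}[y]\ \in[e^{-p},1],$$
$$\bar f(r_1,r_2,r_3)=\mathbb E_{x\sim\Pi_{r_1}}\mathbb E_{z\sim\nu_{r_2,x}}f(r_3,x,z).$$
Then $P_r(y)$ is $\bar f(r,r,r)$ times a factor that does not depend on $r$. We change the three arguments from $r$ to $r'$, one at a time, and bound each decrease of $\ln\bar f$. Put $D=W\Lambda H\Delta$.

*Third argument.* By (4) and Lemma 1.3, the decrease is at most $2HD/\tau$.

*Second argument.* Fix $x$. For $t\in\mathbb R$, define $g^t_z$ by making two changes in (2). In the first sum, replace $X_r^i$ by $(1-t)X^i_r+tX^i_{r'}$. Replace the second sum by $(1-t)$ times its value at $r$ plus $t$ times its value at $r'$.

Each coordinate of $g_z^t$ is smooth and jointly convex in $(t,z)$. We have $|\partial_tg_z^t|\le D$. Since $\psi''\le1/(4\tau)$ and $W\ge1$, we also have $\partial_t^2g_z^t\le D^2/\tau$. By Lemma 1, $\Omega(t,z)=\frac d\tau\Phi(g^t_z)$ is jointly convex, with $\partial_t^2\Omega\le2dD^2/\tau^2$. Its Gibbs laws at $t=0$ and $t=1$ are $\nu_{r,x}$ and $\nu_{r',x}$. By Lemma 2, the decrease is at most $2\sqrt{dp}\,D/\tau$.

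*First argument.* By (5) and Lemma 3.2, the decrease is at most $60\,p^{3/4}W\Lambda\Delta\sqrt{H\kappa\ln K}/\tau$.

The three bounds sum to $\epsilon_\tau$. ∎

### C. Utility Analysis

**Theorem 3.** For every $r$, the regret of Algorithm 1 is $O(\tau)$.

*Proof.* Fix $r$ and $x$. Write $g_z=g_{r,x,z}$, $\pi_z=\pi_{g_z}$ and $\phi(z)=\Phi(g_z)$. Fix $z^\circ\in Z$.

The vector field $(z-z^\circ)e^{-d\phi(z)/\tau}$ has nonnegative outward flux through the boundary of $Z$. The divergence theorem gives
$$\mathbb E_{z\sim\nu_{r,x}}\langle\nabla\phi(z),z-z^\circ\rangle\le|I|\tau/d\le\tau.$$
By Lemma 1.1, $\nabla\phi(z)=\mathbb E_{\pi_z}\nabla_zg_z$. Convexity of $g_z$ in $z$ and Lemma 1.2 give
$$\mathbb E_{\pi_z}g_{z^\circ}\ge\mathbb E_{\pi_z}g_z-\langle\nabla\phi(z),z-z^\circ\rangle\ge G_x(r)-\tau H\ln|A|-\langle\nabla\phi(z),z-z^\circ\rangle .$$
Average over $z$ and minimize over $z^\circ$. With (3), we obtain
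$$J_r(\bar\pi)\ge G_x(r)-(C_0+1+H\ln|A|)\tau .$$

Line 3 changes each probability by at most $\tau$. Since $w^\pm$ are Lipschitz, it changes $J_r$ by $O(\tau)$. Finally, Lemma 3.1 and (3) give
$$\mathbb E_{x\sim\Pi_r}G_x(r)\ge\max_xG_x(r)-\tau\ge\max_\pi J_r(\pi)-(C_0+1)\tau.\qquad∎$$

*Proof of the upper bounds in Theorem 1.* We have $1/\beta+1/4=1/\eta$, so Theorem 2 gives
$$\epsilon_\tau=O\big(\Delta\,\tau^{-1/\eta}\ln^{5/4}(1/\tau)\big).$$
Take $\tau=C'\lambda^\eta\ln(1/\lambda)$ with $C'$ large. Since $1/\eta\ge5/4$, this makes $\epsilon_\tau\le\epsilon$. Theorem 3 then proves the upper bound in statement 2.

For identity weights, output $\pi_g$ with $g=X_r^+-X_r^-$. By Lemma 1, the regret is $O(\tau)$ and the privacy parameter is $O(\Lambda\Delta/\tau)=O(\Delta\tau^{-1/\beta})$. Take $\tau=C'\lambda^\beta$. ∎

**Remark 3.** The proof of Theorem 2 compares action probabilities along *every* trajectory. Privacy therefore holds even if the model is wrong. An agent with a simulator may estimate $\rho_0$ and $\mathbb P$ from samples that do not depend on $r$, and then run Algorithm 1. If each estimated distribution has total variation error $O(\tau)$, the regret remains $O(\tau)$.

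## VI. Optimality of the Tradeoff

This section proves the lower bounds in Theorem 1. Symbols introduced here are local to the section. All $o(\cdot)$ terms refer to $\lambda\to0$ and are uniform in the policy and the reward.

We use two actions $a=\pm1$ and treat any others as copies of $+1$. For an initial state $i$, let $\theta_i\in[-1,1]$ be the mean action of a policy at $i$.

**Lemma 4.** Let $\mathbb M$ have $(\epsilon,\delta)$-private behavior, with $\epsilon\le1$ and $\delta\le\epsilon\sqrt\lambda$. Suppose that $\|r_{+1}-r_{-1}\|_\infty\le\lambda/2$ and $\rho_0(i)\ge50\sqrt\lambda$. If $\sigma$ is a uniform sign and the policy is $\mathbb M(r_\sigma)$, then $\mathbb E[\sigma\theta_i]\le1/2$.

*Proof.* The two rewards are joined by $\lfloor1/\epsilon\rfloor$ steps between neighbors. Hence $P_{r_\sigma}(O)\le eP_{r_{-\sigma}}(O)+e\sqrt\lambda$ for all $O$ and both signs. Let $P_\pm$ be the probability of action $+1$ at $i$ under $r_{\pm1}$. Then
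$$P_+\le eP_-+\tfrac e{50},\qquad 1-P_-\le e(1-P_+)+\tfrac e{50}.$$
Adding these gives $\mathbb E[\sigma\theta_i]=P_+-P_-\le(e-1+e/25)/(e+1)<1/2$. ∎

For identity weights, take one initial state followed by an absorbing state with zero reward. Let action $\sigma$ pay $\lambda/2$ and the other action pay $0$. By Lemma 4, the wrong action has probability at least $1/4$. The regret is at least $u^+(\lambda/2)/4$, which proves the lower bound in statement 1.

Now suppose that $w=w^+$ is curved at $p_0$. Write $u=u^+$, and let $\varsigma$ be the sign of $w''(p_0)$. We have $w'(p_0)>0$, since otherwise $w'$ would change sign at $p_0$. We construct an MDP in which a nearly optimal agent must compute the Hadamard transform of its rewards.

### A. A Circuit of Decisions

Let $d=2^n$ be the least power of two with $d^{-2/\eta}\le\lambda/2$. Let $B_t$ be the orthogonal $d\times d$ matrix that applies $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $t$-th bit of the index. Each row of $B_t$ has two nonzero entries. All entries of $B=B_n\cdots B_1$ are $\pm d^{-1/2}$.

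The *decision states* form disjoint blocks $D_{t,k}$, for $0\le t\le n$ and $1\le k\le d$. A block has $n^3$ states if $t<n$, and $n^2$ states if $t=n$. Define vectors $v^t$ and $\zeta^t$ in $\mathbb R^d$ by
$$v^t_k=\frac1{n^2}\sum_{i\in D_{t,k}}\theta_i,\qquad\zeta^t=v^t-B_tv^{t-1}\quad(t\ge1).$$
Thus $v^t_k$ ranges over $[-n,n]$ for $t<n$, and over $[-1,1]$ for $t=n$. For $x\in[-n,n]^d$, let
$$\Psi_x(\theta)=\langle x,v^0\rangle-n\sum_{t=1}^n|\zeta^t|^2 .$$
Finally, put $\mu=1/(dn^8)$ and $\Gamma=\mu^3n^3$.

**Lemma 5.** For small $\lambda$, there are an MDP and rewards $r_x$, for $x\in[-n,n]^d$, with these properties.

1. For some constant $J_0$, every policy satisfies $J_{r_x}(\pi)\le J_0+\Gamma(\Psi_x(\theta)+o(d))$. Equality holds, up to the $o(d)$ term, when every $\theta_i$ is $\pm1$.
2. Every state in a block $D_{n,k}$ has initial probability at least $\mu$.
3. If $\|x-x'\|_\infty\le2/\sqrt d$, then $\|r_x-r_{x'}\|_\infty\le\lambda/2$.

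*Proof.* **Step 1: matching the sign of the curvature.** For each $(t,k)$ with $t\ge1$, write $n^2\zeta^t_k=\langle c,\theta\rangle$. The vector $c$ has entries in $[-1,1]$ and a support of size $s\le3n^3$. We form a list $\mathcal B$ of vectors as follows.

If $\varsigma=-1$, list each $c$. If $\varsigma=+1$, then for each $c$ list the vectors $c_i\mathbf 1_i-c_l\mathbf 1_l$, for all $i<l$ in its support. Here $\mathbf 1_i$ is a coordinate vector. In this second case we use the identity
$$\sum_{i<l}(c_i\theta_i-c_l\theta_l)^2=s\sum_ic_i^2\theta_i^2-\langle c,\theta\rangle^2 .$$
In both cases,
$$\varsigma\sum_{b\in\mathcal B}\langle b,\theta\rangle^2\le\text{const}-n^4\sum_t|\zeta^t|^2,\tag{8}$$
with equality when every $\theta_i$ is $\pm1$. We also have $|\mathcal B|\le5dn^7$, $\sum_b\|b\|_1\le9dn^7$ and $\|b\|_1\le3n^3$.

**Step 2: the MDP.** Each decision state owns some *pieces*. A piece has a mass, and a *level* for each action. The initial probability of state $i$ is the total mass of its pieces. After action $a$ at $i$, one of these pieces is drawn in proportion to its mass. The process moves to a state labeled by that piece and by $a$, where it receives the reward $u^{-1}(\text{level})$. It then enters an absorbing state. The pieces are of two kinds.

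- *Cell pieces.* For each $b\in\mathcal B$ and $\omega=\pm1$, reserve an interval in $(u(1)/2,u(1))$, called the cell $(b,\omega)$. The cells are disjoint and have a fixed order. Their lengths are set in Step 3. Each $i$ with $b_i\neq0$ owns a piece of mass $\mu|b_i|$ for this cell. Its level is the upper end of the cell if $\omega b_ia>0$, and the lower end otherwise.
- *Bonus pieces.* Each $i\in D_{0,k}$ owns a piece of mass $\mu$ and level $\alpha(n+ax_k)\in[0,2\alpha n]$. The number $\alpha$ is set in Step 4, and it satisfies $\alpha n=o(1)$.

The pieces have total mass $O(1/n)$. With probability $p_0$, the episode starts instead in a state that pays $1$ and leads to the absorbing state. With the remaining probability it starts in the absorbing state. All other rewards are zero.

Only the rewards of bonus pieces depend on $x$. Each $i\in D_{n,k}$ has $|b_i|=1$ for some $b$, which proves property 2. The CPT-value is
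$$J=\int_0^{u(1)}w(\Pr[\text{level}>z])\,dz,$$
where the level of an episode is $u(R_{r_x})$. Outside the cells and $[0,2\alpha n]$, the integrand depends on neither $\theta$ nor $x$. For $0<z<u(1)$, the tail probability is $p_0+O(1/n)$. We may therefore expand $w$ with uniform constants.

**Step 3: the cells.** Inside the cell $(b,\omega)$, the tail probability equals
$$F_{b,\omega}+\tfrac\mu2\,\omega\langle b,\theta\rangle .$$
The number $F_{b,\omega}$ depends on the masses and on the order of the cells, but not on their lengths. Put $k_b=\sum_\omega(w''/w')(F_{b,\omega})$. It has sign $\varsigma$ and is bounded away from zero.

Give the cell $(b,\omega)$ the length $8\mu/(|k_b|\,w'(F_{b,\omega}))$. The total length is $O(|\mathcal B|\mu)=O(1/n)$, so the cells fit. In the Taylor expansion, the linear terms of the two cells of $b$ cancel. Together these two cells contribute
$$\text{const}+\varsigma\mu^3\langle b,\theta\rangle^2+O(\mu^4n^9)$$
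to $J$. The errors sum to $O(d^{-3}n^{-16})$ over $\mathcal B$.

**Step 4: the bonus.** For $0<z<2\alpha n$, the tail probability is $F_*+T(z)$. Here $F_*$ is $p_0$ plus the mass of all cell pieces. The bonus pieces contribute $T(z)$, which lies between $0$ and $\mu dn^3=n^{-5}$. Moreover,
$$\int_0^{2\alpha n}T(z)\,dz=\text{const}+\mu\alpha n^2\langle x,v^0\rangle .$$
Set $\alpha=\mu^2n/w'(F_*)$, which is of order $d^{-2}n^{-15}$. This interval then contributes
$$\text{const}+\Gamma\langle x,v^0\rangle+O(\alpha n\cdot n^{-10})$$
to $J$. The error is $O(d^{-2}n^{-24})$.

Since $\Gamma d=d^{-2}n^{-21}$, the errors in Steps 3 and 4 are both $o(\Gamma d)$. Property 1 now follows from (8), because $\mu^3n^4=\Gamma n$.

**Step 5: sensitivity.** If $\|x-x'\|_\infty\le2/\sqrt d$, each level changes by at most $2\alpha/\sqrt d$. The function $u^{-1}$ is convex, so its slope on $[0,2\alpha n]$ is at most $u^{-1}(4\alpha n)/(2\alpha n)$. By Assumption 1, each reward changes by at most
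$$(4\alpha n/c_u)^{1/\beta}d^{-1/2}\le d^{-2/\beta-1/2}=d^{-2/\eta}\le\lambda/2$$
for large $n$. This is property 3. ∎

### B. The Lower Bound

**Theorem 4.** Let Assumption 1 hold, let $w^+$ or $w^-$ be curved, and let $\epsilon\le1$ and $\delta\le\epsilon\sqrt\lambda$. For small $\lambda$, there is an MDP on which every mechanism with $(\epsilon,\delta)$-private behavior has regret at least $c\lambda^\eta/\ln^{21}(1/\lambda)$ for some reward.

*Proof.* Suppose first that $w^+$ is curved, and use the MDP of Lemma 5. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and let $\hat v^t=B_{t+1}^\top\cdots B_n^\top\sigma$. Then $\hat v^n=\sigma$ and $\hat v^t=B_t\hat v^{t-1}$. Let $x$ be $\hat v^0=B^\top\sigma$ with its entries clipped to $[-n,n]$. Run the mechanism on $r_x$.

Call $\sigma$ *good* if all entries of all $\hat v^t$ lie in $[-n,n]$. By Hoeffding's inequality, this fails with probability at most $2nd\,e^{-n^2/2}=o(1)$.

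*The optimum.* For good $\sigma$, we can choose signs $\theta_i$ with $\|v^t-\hat v^t\|_\infty\le n^{-2}$ for all $t$. Then $|\zeta^t|\le2\sqrt d/n^2$. Since $x=\hat v^0$ has norm $\sqrt d$,
$$\Psi_x(\theta)\ge d-5d/n^2 .$$

*An arbitrary policy.* For good $\sigma$ and any $\theta$, we have $\langle x,v^0\rangle=\langle\sigma,Bv^0\rangle$ and $|v^n-Bv^0|\le\sum_t|\zeta^t|$. Hence
$$\Psi_x(\theta)\le\langle\sigma,v^n\rangle+\sum_{t=1}^n\big(\sqrt d\,|\zeta^t|-n|\zeta^t|^2\big)\le\langle\sigma,v^n\rangle+d/4 .$$

*The effect of privacy.* Flipping $\sigma_k$ changes $x$ by at most $2/\sqrt d$ in the supremum norm. By Lemma 5.3, it changes $r_x$ by at most $\lambda/2$. Since $d=O(\lambda^{-2/5})$, we have $\mu\ge50\sqrt\lambda$ for small $\lambda$. Apply Lemma 4 to each $i\in D_{n,k}$, conditionally on the other signs. This gives $\mathbb E[\sigma_kv^n_k]\le1/2$, and so $\mathbb E\langle\sigma,v^n\rangle\le d/2$.

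Regret is nonnegative and $|\langle\sigma,v^n\rangle|\le d$, so discarding the vectors $\sigma$ that are not good costs only $o(\Gamma d)$. By Lemma 5.1, the regret averaged over $\sigma$ is at least
$$\Gamma\big(d-d/4-d/2-o(d)\big)\ge\tfrac15\,d^{-2}n^{-21}.$$
This is the claimed bound, since $d^{-2}=\Theta(\lambda^\eta)$ and $n=O(\ln(1/\lambda))$.

If $w^-$ is curved, carry out the construction with $(u^-,w^-)$ and negate all rewards. The CPT-value is then the negative of the integral in Step 2. Use $-\varsigma$ in Step 1 and $-x$ in the bonus levels. Lemma 5 and the argument above then hold unchanged. ∎

This completes the proof of Theorem 1.

## VII. Conclusion

We determined, up to logarithmic factors, how much CPT-value an agent must give up to hide its rewards from an observer of its episode. Without probability weighting, the price is $(\Delta/\epsilon)^\beta$. With any smooth nonlinear weighting, it is $(\Delta/\epsilon)^{4\beta/(4+\beta)}$. The increase arises because weighting couples decisions made in different situations.

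Several questions remain. The lower bound covers the weightings of [1], [4], but the upper bound does not, because their slopes are infinite at the endpoints. Algorithm 1 is not computationally efficient, and its constant depends on the coverability $\kappa$, which can be exponential in the horizon. The exact logarithmic factors, and the price when many episodes are observed, are also open.
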